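# Local Steps Make Server Momentum Accelerate Zeroth-Order Federated Learning: The Exact Rate of ZO-AdaFL on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the ZO-AdaFL algorithm of Xie et al., clients take $K$ local steps along random directions and the server applies AMSGrad to the averaged update. We ask whether the server's momentum can ever reduce the number of function evaluations. We answer this by determining the optimally tuned worst-case rate for identical quadratic clients in dimension $d$ with condition number $\kappa$. With $N=K/d$, reducing the error by a constant factor takes, in the long run,
$$\Theta\left(\frac{\kappa}{N(1+N)}+\sqrt{\frac{\kappa}{1+N}}\right)$$
rounds. The number of rounds therefore falls *quadratically* in $K$ for $d\le K\le d\kappa^{1/3}$. The best evaluation cost is $\Theta(d\kappa^{2/3})$, whereas momentum alone and local steps alone both cost $\Omega(d\kappa)$. The lower bound holds almost surely for the full adaptive algorithm and for all server parameters. We also prove acceleration for heterogeneous clients with a common minimizer and comparable Hessians.

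**Keywords:** black-box optimization; federated learning; heavy-ball momentum; local steps; lower bound

**MSC:** 68W40; 90C56

## 1. Introduction

Zeroth-order federated learning trains a model on clients that can evaluate their losses but cannot differentiate them. FedZO [1] averages the results of several local random-direction steps. ZO-AdaFL, proposed by Xie et al. [2], passes this average to an AMSGrad server. Those authors stress that their analysis admits a nonzero momentum parameter $\beta_1$, but their bound shows no benefit from it.

There are reasons to expect none. The noise of a two-point estimator is proportional to the gradient. Under multiplicative noise with independent samples, heavy-ball momentum can fail to reduce the total number of samples, even with minibatches [3,4]. In zeroth-order methods it also does not enlarge the stable effective step beyond a constant factor [5].

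ZO-AdaFL, however, feeds its momentum with the outcome of a whole local run, and a local run is not a minibatch. This suggests a question. *Can local steps make the server's momentum useful, and what is then the best number of local steps?* Our contributions are as follows.

- We prove that local steps and momentum together reduce the evaluation cost on quadratics from order $d\kappa$ to order $d\kappa^{2/3}$. The directions remain independent across steps, and no variance reduction is added.
- We prove a matching lower bound for every $K$ up to order $d\kappa$. It holds with probability one, with the AMSGrad normalization running. It also shows that no acceleration occurs without momentum, or under the local step-size restriction of [2].
- For heterogeneous clients with a common minimizer and Hessians comparable within a factor $\chi$, we obtain the cost $O(d\kappa^{3/4}+d\chi^{1/3}\kappa^{2/3})$.

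Section 2 reviews earlier work, and Section 3 describes the problem and the algorithm. Section 4 states the results, Section 5 compares evaluation costs, and Section 6 concludes. The proofs are in the appendices. Table 1 collects the notation.

**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $m,\ d,\ \kappa$ | Number of clients, dimension, condition number |
| $\eta,\ \alpha$ | Local and global step sizes |
| $K,\ N=K/d,\ \tau=\eta K$ | Local steps, local steps per dimension, total local step length |
| $\beta=\beta_1$ | Server momentum |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or operator norm, Frobenius norm |
| $c,\ C$ | Positive absolute constants that may change from line to line |

## 2. Related Work

### 2.1. Momentum and Adaptive Gradient Methods

With exact gradients, the heavy-ball method [6] improves $\kappa$ to $\sqrt\kappa$ on quadratics. It does not achieve this on all smooth strongly convex functions [7], so quadratics are the natural class for our question. AMSGrad [8] adds a nonincreasing diagonal step size.

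Kidambi et al. [3] gave least-squares problems on which stochastic heavy ball is no faster than SGD. Large batches recover the fast iteration count [9,10], and Garg and Dereziński [11] analyze arbitrary batch sizes. The lower bounds of Morwani et al. [4] show that heavy ball retains the sample efficiency of SGD over a wider range of batch sizes without improving on it. The gain proved here is in the total number of oracle calls.

### 2.2. Federated Learning

Adaptive server optimizers were introduced by Reddi et al. [12]. Charles and Konečný [13] showed that local steps on quadratics present the server with a better-conditioned problem. We use this observation, which also underlies the momentum analysis in [14].

Khaled et al. [15] study outer optimizers under additive noise. Their bound for heavy-ball momentum has the same trade-offs as their bound without momentum, and their accelerated result uses Nesterov's method. Sharma et al. [16] study the mean-square stability of outer Nesterov momentum. Our upper bound adds an estimate showing that a zeroth-order local run improves conditioning and relative noise simultaneously.

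### 2.3. Zeroth-Order Optimization

Nesterov and Spokoiny [17] obtained the cost $O(d\kappa)$ for random-direction descent and $O(d\sqrt\kappa)$ for a specially designed accelerated scheme. We do not improve on the latter. Our subject is the momentum in AMSGrad-type methods such as ZO-AdaMM [18] and ZO-AdaFL.

The closest work is that of Song et al. [5], who find exact mean-square stability thresholds for zeroth-order momentum and Adam. Their analysis has no local steps and takes the preconditioner to be frozen and to commute with the Hessian. Dbouk et al. [19] argue from second moments and experiments that coordinate-wise adaptivity helps little. Our lower bound covers local steps, concerns almost-sure rates, and assumes neither freezing nor commutativity. Its proof adapts the classical use of negative powers of a norm to show that a random walk is transient, as in the trace condition of Peres, Popov and Sousi [20].

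## 3. Zeroth-Order Adaptive Federated Optimization

### 3.1. Problem Formulation

We minimize $f=\frac1m\sum_{i=1}^m f_i$ from exact function values. The minimizer is translated to the origin, and $x_1\ne0$. The speed of a run is measured by
$$T_e=\Big(-\limsup_{t\to\infty}\tfrac1t\ln\|x_t\|\Big)^{-1},$$
with $T_e=\infty$ if the limit superior is nonnegative. This is the long-run number of rounds needed to divide the error by $e$. The corresponding *evaluation cost* per client is $2KT_e$.

### 3.2. ZO-AdaFL Algorithm

We restate the method of [2] with full participation and constant step sizes. As in Equation (5) of [2], the clients share their directions. As in the experiments of [2], the initial second moment may be positive.

---

**Algorithm 1** ZO-AdaFL [2]

**Require:** $x_1$; $\eta,\alpha,\epsilon>0$; $\beta_1,\beta_2\in[0,1)$; a bounded sequence of radii $\mu_t$; $V\ge0$.

Set $\mathbf m_0=0$ and $v_0=\hat v_0=V\mathbf 1$. For $t=1,2,\dots$:

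1. Draw independent uniform unit vectors $u_{t,0},\dots,u_{t,K-1}$.
2. Each client sets $y_0^i=x_t$ and, for $0\le k<K$, computes
$$y^i_{k+1}=y^i_k-\eta\frac d{\mu_t}\big[f_i(y^i_k+\mu_tu_{t,k})-f_i(y^i_k)\big]u_{t,k}.$$
3. The server forms $\Delta_t=\frac1m\sum_i(y_K^i-x_t)$ and $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Delta_t$.
4. It sets $v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$, coordinate-wise.
5. It sets $x_{t+1}=x_t+P_t\mathbf m_t$, where $P_t=\alpha\operatorname{diag}(\hat v_t+\epsilon)^{-1/2}$.

---

We allow $\mu_t=0$, in which case the difference quotient is a directional derivative. The history before round $t$ is denoted by $\mathcal F_t$.

## 4. Convergence Analysis

**Assumption 1** (Quadratic Losses). *$f_i(x)=\frac12x^TH_ix$, where $I\preceq H_i\preceq\kappa I$.*

**Assumption 2** (Comparable Clients). *For some $\chi\in[1,\kappa]$, $H_i\preceq\chi H_j$ for all $i,j$.*

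Both assumptions hold throughout. The case $\chi=1$ means identical clients, and $\chi=\kappa$ imposes no further restriction.

Consider one client with Hessian $H$. Put $z=\sqrt d\,u_{t,k}$, $g=Hy_k$, $\mu'=\mu_t/(2\sqrt d)$ and $D=I-\eta H$. A local step is exactly
$$y_{k+1}=Dy_k-\eta\zeta_k,\qquad \zeta_k=sz-g,\qquad s=g^Tz+\mu'z^THz, \tag{1}$$
and $\zeta_k$ has conditional mean zero. Put $B=D^K$ and $A=I-B$. The client's update is $-Ax_t+\xi_t$, where $\mathbb E[\xi_t\mid\mathcal F_t]=0$. If $\eta\kappa\le1$, an eigenvalue $h$ of $H$ gives an eigenvalue $a_h$ of $A$ with
$$\frac{\tau h}{1+\tau h}\le a_h=1-(1-\eta h)^K\le\min\{1,\tau h\}. \tag{2}$$
We write $\Sigma(x)$ for the covariance of the update when $x_t=x$ and $\mu_t=0$.

Two lemmas give the upper bounds.

**Lemma 1.** *Let $\eta=1/(12d\kappa)$. For one client with Hessian $H$,*
$$\Sigma(x)\preceq21\eta\,(x^THx)\,(\tau H)^{-1}A, \tag{3}$$
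$$\Sigma(x)\preceq3\eta\,(x^THx)\,B+\tfrac{24}K(x^TAx)\,I, \tag{4}$$
$$\operatorname{tr}\Sigma(x)\le\tfrac{\tau}{12}\,x^THx. \tag{5}$$

**Proof.** See Appendix A. □

**Lemma 2.** *Let $A$ and $\Sigma$ refer to the averaged update $\Delta_t$. Suppose that $aI\preceq A\preceq I$ with $a>0$. Suppose also that some $W\succ0$ commuting with $A$ satisfies*
$$\operatorname{tr}(W\Sigma(x))\le\nu\,x^TWAx\quad\text{for all }x.$$
*Set*
$$q=\min\Big\{\frac1{8\nu},\frac1{2\sqrt a}\Big\},\quad\delta=qa,\quad\beta_1=1-\delta,\quad\alpha=q\sqrt{V+\epsilon},\quad\mu_t=\bar\mu(1-\delta)^t. \tag{6}$$
*Let $p_0\in(0,1)$. If $\bar\mu>0$ is small enough and $V$ is large enough, then with probability at least $1-p_0$,*
$$x_{t+1}^TWAx_{t+1}\le\frac8{p_0}\Big(1-\frac\delta4\Big)^tx_1^TWAx_1\quad\text{for all }t\ge0.$$

**Proof.** See Appendix B. □

Two more lemmas give the lower bound. Let $\phi(Z)=Z^{-1/32}$, with $\phi(0)=\infty$.

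**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\zeta=sz-g$ be as in (1). Let $J$ be a linear map from $\mathbb R^d$ to a Euclidean space with $\|J\|_F^2\ge C_0\|J\|^2$. Then, for every vector $w$ of that space,*
$$\mathbb E\,\phi(\|w+J\zeta\|^2)\le\phi\big(\|w\|^2+\|J\|_F^2\|g\|^2/C_0\big).$$

**Proof.** See Appendix C. □

To define the hard instance, put
$$n=\lfloor d/4\rfloor,\qquad h_*=\frac{\kappa}{40C_0(1+N)},\qquad H(h)=\frac12\begin{pmatrix}h+1&h-1\\h-1&h+1\end{pmatrix}.$$
The block $H(h)$ has eigenvalues $1$ and $h$. Let $H_*$ be block diagonal, with $n$ blocks $H(\kappa)$, $n$ blocks $H(h_*)$, and remaining diagonal entries equal to $1$. We take $d$ and $\kappa/(1+N)$ large enough that $n\ge\max\{8C_0,d/5\}$ and $h_*\ge1$.

**Lemma 4.** *Let $H=H_*$, $\eta\le1/\kappa$ and $h\in\{\kappa,h_*\}$. Suppose that*
$$\text{(i) }\ \tau h\le\tfrac12\qquad\text{or}\qquad\text{(ii) }\ n\eta h\ge4C_0.$$
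*Let $\Pi$ project onto the coordinates of the $n$ blocks $H(h)$. Let $U$ have at least $n/2$ rows, which are unit vectors supported on distinct blocks of this family. Then, for every $\mathcal F_t$-measurable $w$ in a Euclidean space containing the range of $U$,*
$$\mathbb E\big[\phi(\|w+U\xi_t\|^2)\mid\mathcal F_t\big]\le\phi\big(\|w\|^2+\Gamma\|\Pi Ax_t\|^2\big),\qquad\Gamma=\frac{n(1+\tau h)}{12C_0K}.$$

**Proof.** See Appendix D. □

The main results are stated in terms of
$$R=\frac\kappa{N(1+N)}+\sqrt{\frac\kappa{1+N}}. \tag{7}$$

**Theorem 1.** *Let the clients be identical and let $N\le\kappa$. Take $\eta=1/(12d\kappa)$ and the parameters of Lemma 2 with $a=N/(13\kappa)$ and $\nu=42/(1+N)$. With probability at least $1-p_0$,*
$$f(x_{t+1})\le\frac8{p_0}e^{-ct/R}f(x_1)\quad\text{for all }t\ge0.$$
*In particular, $T_e\le CR$ on this event.*

**Proof.** See Appendix E. □

**Theorem 2.** *Let $d\ge C$ and $\kappa\ge C(1+N)$, and let every client have Hessian $H_*$. For every $\eta\le1/\kappa$, every $x_1\neq0$, and every choice of the other inputs of Algorithm 1, almost surely*
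$$T_e\ge c\Big(R+(1-\beta_1)\frac\kappa N\Big).$$
*If also $\eta K\kappa\le1/2$, then $T_e\ge c\kappa/N$ almost surely.*

**Proof.** See Appendix F. □

**Theorem 3.** *Let $\chi$ be arbitrary and let $1\le N\le\kappa$. Take the parameters of Theorem 1, but with $\nu=6\chi/N+51/\sqrt N$. With probability at least $1-p_0$,*
$$T_e\le C\Big(\frac{\chi\kappa}{N^2}+\frac\kappa{N^{3/2}}+\sqrt{\frac\kappa N}\Big).$$

**Proof.** See Appendix E. □

**Remark 1.** For $N\ge1$, a local run serves two purposes. By (2), it divides the condition number seen by the server by a factor of order $N$. By (3), it also makes the relative noise $O(1/N)$, as a minibatch would, provided that noise is measured with the weight $W=\tau HA^{-1}$. Momentum turns the smaller noise into an effective server step of order $N$. The two gains multiply, which explains the term $\kappa/N^2$.

**Remark 2.** In Theorem 1, $V$ is chosen so that the normalization stays constant. Theorem 2 shows that letting it adapt cannot improve the worst-case rate. This remains true when the parameters are tuned with knowledge of the Hessian, because $H_*$ depends only on $d$, $\kappa$ and $K$.

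## 5. Comparison of Evaluation Costs

Table 2 follows from Theorems 1 and 2. No simulations are used.

**Table 2.** Tight worst-case orders for identical clients, with $d,\kappa\ge C$ and $\eta\le1/\kappa$.

| Local steps | Rounds $T_e$ | Evaluation cost |
|---|---|---|
| $1\le K\le d$ | $d\kappa/K$ | $d\kappa$ |
| $d\le K\le d\kappa^{1/3}$ | $d^2\kappa/K^2$ | $d^2\kappa/K$ |
| $d\kappa^{1/3}\le K\le cd\kappa$ | $\sqrt{d\kappa/K}$ | $\sqrt{d\kappa K}$ |

In the middle range, more local work per round lowers both communication and total computation. The minimum cost is $\Theta(d\kappa^{2/3})$. It is attained with $K\asymp d\kappa^{1/3}$ and $1-\beta_1\asymp\kappa^{-1/3}$. Beyond the last row, a single round already costs $\Omega(d\kappa)$.

Both ingredients are necessary. By Theorem 2, the cost is $\Omega(d\kappa)$ if $\beta_1=0$. It is also $\Omega(d\kappa)$ if $\eta K\kappa\le1/2$. The restriction $\eta\le1/(3K\kappa\sqrt d)$ in [2] falls into this second case, so it excludes the acceleration.

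For heterogeneous clients, take $N\asymp\max\{\sqrt\kappa,\chi^{2/3}\kappa^{1/3}\}$ in Theorem 3. The cost is then $O(d\kappa^{3/4}+d\chi^{1/3}\kappa^{2/3})$, which is $o(d\kappa)$ whenever $\chi=o(\kappa)$.

## 6. Conclusions and Future Work

The server momentum of ZO-AdaFL does reduce the number of function evaluations, but only when clients take more than order $d$ sufficiently long local steps. For identical quadratic clients, the optimally tuned worst-case rate is (7), and the best exponent of $\kappa$ is $2/3$.

The results assume exact function values and a common minimizer. With different minimizers, long local runs generally introduce a bias, which we have not treated. We also do not know whether the exponent $3/4$ for heterogeneous clients is sharp.

## Appendix A

**Proof of Lemma 1.** Put $e_j(k)=\mathbb E\,y_k^TH^jy_k$ and $E=e_1(0)=x^THx$. Since $\mathbb Ezz^T=I$ and $\|z\|^2=d$,
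$$e_j(k+1)\le e_j(k)-2\eta e_{j+1}(k)+\eta^2d\kappa^je_2(k).$$
Using $e_2\le\kappa e_1$ and $\eta d\kappa\le1$, we get
$$e_j(k+1)\le e_j(k)-\eta e_{j+1}(k),\qquad j=0,1. \tag{A1}$$
In particular, $e_1$ is nonincreasing and $\eta\sum_ke_2(k)\le E$.

The fourth moments of the sphere give
$$\mathbb E(g^Tz)^2zz^T=\tfrac d{d+2}\big(\|g\|^2I+2gg^T\big)\preceq3\|g\|^2I.$$
The $\zeta_j$ are martingale differences, so
$$\operatorname{Cov}(y_k)\preceq3\eta^2\sum_{j<k}e_2(j)D^{2(k-1-j)}. \tag{A2}$$
Also $\mathbb E\|\zeta_j\|^2\le d\,e_2(j)\le d\kappa E$. Hence $\operatorname{tr}\Sigma\le\eta^2Kd\kappa E$, which is (5).

We next bound the last gradient. By (A2),
$$e_2(k)\le\|HD^kx\|^2+\sum_{j<k}\lambda_{k-1-j}\,e_2(j),\qquad\lambda_l=3\eta^2\operatorname{tr}(H^2D^{2l}).$$
We have $3\eta\operatorname{tr}H\le1/4$, and $\theta(1-\theta)^l\le1/(l+1)$ for $\theta\in[0,1]$. Together with a geometric sum, these give
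$$\|HD^kx\|^2\le\frac E{\eta(k+1)},\qquad\lambda_l\le\frac1{4(2l+1)},\qquad\sum_l\lambda_l\le\frac14.$$
Let $M=\max_{k\le K}(k+1)e_2(k)$. The terms with $j<k/2$ contribute at most $E/(4k\eta)$. The remaining terms contribute at most $M/(2(k+1))$. Thus $M\le\frac{3E}{2\eta}+\frac M2$, that is,
$$e_2(k)\le\frac{3E}{\eta(k+1)}. \tag{A3}$$

Now take $k=K$ in (A2) and split the sum at $k_0=\lfloor K/2\rfloor$. For $j<k_0$ we have $D^{2(K-1-j)}\preceq B$, so these terms contribute at most $3\eta EB$. For $j\ge k_0$, (A3) gives $e_2(j)\le6E/\tau$. These terms therefore contribute at most $18\eta EG$, where
$$G=\frac1K\sum_{l<K}D^l=(\tau H)^{-1}A\succeq B.$$
This proves (3).

By (A1), the terms with $j\ge k_0$ also contribute at most $3\eta e_1(k_0)I$, and
$$e_1(k_0)\le\min\{x^THx,\ 2\|x\|^2/\tau\}.$$
Write $x=x'+x''$, where $x'$ is the component in the eigenspaces with $\tau h\le1$. Since $y_{k_0}$ is linear in $x$, (2) gives
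$$e_1(k_0)\le2x'^THx'+\tfrac4\tau\|x''\|^2\le\tfrac8\tau x^TAx.$$
This proves (4). □

## Appendix B

**Proof of Lemma 2.** First replace $P_t$ by $qI$. Put $p=q\delta$, so that $p\le1/4$, $\delta\le1/2$ and $\delta^2=pa$. With $x_0=x_1$,
$$x_{t+1}=Mx_t-\beta x_{t-1}+p\xi_t,\qquad M=(1+\beta)I-pA.$$
Define $Q(u,v)=u^TWu-u^TWMv+\beta v^TWv$. Since $W$ and $M$ commute, expansion gives
$$Q(Mu-\beta v,u)=\beta Q(u,v),\qquad Q(u,u)=p\,u^TWAu.$$
Every eigenvalue $\lambda$ of $A$ satisfies
$$4\beta-(1+\beta-p\lambda)^2=p\lambda(2+2\beta-p\lambda)-\delta^2\ge p\lambda.$$
Minimizing over $v$ in a common eigenbasis shows that $Q(u,v)\ge\frac p4u^TWAu$.

Put $Q_t=Q(x_t,x_{t-1})$. When $\mu_t=0$,
$$\mathbb E[Q_{t+1}\mid\mathcal F_t]\le\beta Q_t+p^2\nu\,x_t^TWAx_t\le(\beta+4p\nu)Q_t\le(1-\delta/2)Q_t.$$

The recursion (1) is affine in $y_k$ and has bounded coefficients. A positive radius therefore changes $\Delta_t$ by at most $C_1\mu_t$, and $\|\Delta_t\|\le C_1(\|x_t\|+\mu_t)$. Here $C_1$, like $C_2$ below, is deterministic but not absolute. Young's inequality for the nonnegative form $Q$, with factor $1+\delta/4$, gives
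$$\mathbb E[Q_{t+1}\mid\mathcal F_t]\le(1-\delta/4)Q_t+C_2\mu_t^2.$$
Consequently,
$$Y_t=(1-\delta/4)^{1-t}Q_t+C_2\sum_{j\ge t}(1-\delta/4)^{-j}\mu_j^2$$
is a nonnegative supermartingale, and $Y_1\le2Q_1$ for small $\bar\mu$. By the maximal inequality, $\sup_tY_t\le2Q_1/p_0$ with probability at least $1-p_0$. This is the claimed bound for the modified process.

On the same event, $\sup_t\|\Delta_t\|^2$ has a deterministic bound. Let $V$ exceed it. By induction, Algorithm 1 then has $\hat v_t=V\mathbf 1$ and $P_t=qI$ for all $t$, so it coincides with the modified process. □

## Appendix C

**Proof of Lemma 3.** The constants $c,C$ in this proof do not depend on $C_0$. Assume $J\ne0$, which forces $d\ge C_0$. Scaling $J$ and $(g,\mu')$ by reciprocal factors, we may assume $\|J\|_F^2=C_0$ and $\|J\|\le1$. With $X=\|w+J\zeta\|^2$, we must show that
$$\mathbb E\phi(X)\le\phi(\|w\|^2+\|g\|^2).$$
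Put $\sigma=\|g\|+\mu'\operatorname{tr}H$, which we may assume positive.

Let $w'=w-Jg$, and choose a unit vector $e$ with $w'=\|w'\|e$. Put $b=\langle e,Jz\rangle$ and $r=\|Jz-be\|$. Then
$$X=(\|w'\|+sb)^2+s^2r^2.$$

*Moment bounds.* We claim that
$$\mathbb Eb^{12}\le C,\qquad\mathbb Es^4\le C\sigma^4,\qquad\mathbb Er^{-4}\le CC_0^{-2},\qquad\mathbb E|s|^{-1/8}\le C\sigma^{-1/8}. \tag{A4}$$
The even moments of a coordinate of $z$ are at most the Gaussian ones. With Minkowski's inequality, this gives the first two bounds.

The quadratic form $r^2$ has eigenvalues in $[0,1]$ and trace at least $C_0-1\ge5$. Divided by its trace, it is therefore a convex combination of averages of five squared orthonormal coordinates of $z$. For $d\ge7$, five such coordinates have a uniformly bounded joint density, and $\|y\|^{-4}$ is locally integrable in $\mathbb R^5$. Jensen's inequality gives the third bound.

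For the fourth, generate $z$ by choosing a uniform great circle and then a uniform angle $\varphi$ on it. On the circle, $s$ is a trigonometric polynomial of degree at most two. Hence $|s|$ is a constant times a product of at most four factors $|e^{\mathrm i\varphi}-\omega_j|$. Each factor lies between $(1+|\omega_j|)\,|\sin\frac{\varphi-\arg\omega_j}2|$ and $1+|\omega_j|$. If $M$ is the maximum of $|s|$ on the circle, it follows that
$$|s|\ge M\prod_j\big|\sin\tfrac{\varphi-\arg\omega_j}2\big|.$$
Since $|\sin|^{-1/2}$ is integrable, Hölder's inequality gives $\mathbb E|s|^{-1/8}\le C\,\mathbb EM^{-1/8}$.

Evaluating $s$ at $\pm z$ shows that $M\ge|g^Tz|+\mu'z^THz$. The right side is $\sigma$ times a convex combination of variables $|v^Tz|$ and $(v^Tz)^2$ with $\|v\|=1$. Jensen's inequality and $\mathbb E|z_1|^{-1/4}\le C$ complete the proof of (A4).

Let $\sigma_0\in(0,1)$ be a small absolute constant, fixed below.

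*Case 1: $\sigma\le\sigma_0\|w'\|$.* By homogeneity, take $\|w'\|=1$. If $|sb|\le1/2$, Taylor's theorem gives
$$\phi(X)\le1-\tfrac1{16}sb+Cs^2b^2-c\min\{1,s^2r^2\}.$$
If $|sb|>1/2$, then $X\ge r^2/(4b^2)$, so
$$\phi(X)\le1+2|b|/r\le1-\tfrac1{16}sb+Cs^2b^2(1+|b|/r).$$
By (A4) and Hölder's inequality, $\mathbb E[s^2b^2(1+|b|/r)]\le C\sigma^2$. By (A4) and Markov's inequality, each of the events
$$|sb|>\tfrac12,\qquad|s|<c\sigma,\qquad r^2<cC_0$$
has probability at most $1/4$ when $\sigma_0$ and $c$ are small. Hence
$$\mathbb E\phi(X)\le1-\tfrac1{16}\mathbb E[sb]+C\sigma^2-c\min\{1,C_0\sigma^2\}.$$

On the other hand, $\mathbb E[sb]=\langle w',Jg\rangle$, so $\|w\|^2+\|g\|^2\le1+2\mathbb E[sb]+2\sigma^2$. The tangent of the convex function $\phi$ at $1$ gives
$$\phi(\|w\|^2+\|g\|^2)\ge1-\tfrac1{16}\mathbb E[sb]-\sigma^2.$$
Fix $\sigma_0$ so that also $\sigma_0^2\le c/(C+1)$. The claim then holds for all $C_0\ge(C+1)/c$.

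*Case 2: $\sigma>\sigma_0\|w'\|$.* Here $\|w\|^2+\|g\|^2\le5\sigma^2/\sigma_0^2$. Since $X\ge s^2r^2$, (A4) gives
$$\mathbb E\phi(X)\le\big(\mathbb E|s|^{-1/8}\,\mathbb Er^{-1/8}\big)^{1/2}\le C\phi(C_0\sigma^2).$$
This is at most $\phi(5\sigma^2/\sigma_0^2)$ when $C_0$ is large enough. □

## Appendix D

**Proof of Lemma 4.** Condition on $\mathcal F_t$ and write $x=x_t$, so that $\xi_t=y_K-D^Kx$. Define $Z_K(y)=\|w+U(y-D^Kx)\|^2$ and, going backwards,
$$Z_k(y)=Z_{k+1}(Dy)+\frac{\eta^2\psi_{k+1}}{C_0}\|\Pi Hy\|^2.$$
Here $\psi_k=\operatorname{tr}S_k$, and $S_k$ is the matrix of the quadratic part of $Z_k$:
$$S_K=U^TU,\qquad S_k=DS_{k+1}D+\frac{\eta^2\psi_{k+1}}{C_0}\Pi H^2.$$
Each $Z_k$ is the squared norm of an affine function, and each $S_k$ is supported on the range of $\Pi$. We claim that
$$\psi_k\ge C_0\|S_k\|\ \text{ for all }k,\qquad\sum_{k=1}^K\frac1{\psi_k}\le\frac{12K}{n(1+\tau h)}. \tag{A5}$$

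Under (i), $\frac12I\preceq D^j\preceq I$ on the range of $\Pi$ for $j\le K$. The matrix $S_k$ is a nonnegative combination of the matrices $D^jU^TUD^j$ and $D^j\Pi H^2D^j$. Each of these has trace at least $n/8$ times its norm, and this property passes to sums. Also $\psi_k\ge n/8$. Since $n\ge8C_0$ and $1+\tau h\le3/2$, (A5) follows.

Under (ii), put $\theta=n\eta^2h^2/(2C_0)\ge2\eta h$. Then
$$\psi_k\ge(1-2\eta h+2\theta)\psi_{k+1}\ge(1+\theta)\psi_{k+1},\qquad\|S_k\|\le\|S_{k+1}\|+\frac{2\theta}n\psi_{k+1}.$$
Since $\|S_K\|=1$ and $\psi_K\ge n/2$, backward induction gives $\|S_k\|\le2\psi_k/n$. Moreover, using $\eta h\le1$,
$$\sum_{k=1}^K\frac1{\psi_k}\le\frac2n\min\Big\{K,1+\frac1\theta\Big\}\le\frac{2K}n\min\Big\{1,\frac3{2\tau h}\Big\}\le\frac{5K}{n(1+\tau h)}.$$
So (A5) holds in both cases.

By (1) and (A5), Lemma 3 applies to step $k$ with $J^TJ=\eta^2S_{k+1}$. It gives $\mathbb E[\phi(Z_{k+1}(y_{k+1}))\mid y_k]\le\phi(Z_k(y_k))$. Therefore $\mathbb E\phi(Z_K(y_K))\le\phi(Z_0(x))$.

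Finally, $A=\eta\sum_{k<K}HD^k$. The Cauchy–Schwarz inequality and (A5) yield
$$Z_0(x)=\|w\|^2+\frac{\eta^2}{C_0}\sum_{k<K}\psi_{k+1}\|\Pi HD^kx\|^2\ge\|w\|^2+\Gamma\|\Pi Ax\|^2.\qquad\square$$

## Appendix E

In both proofs, $\tau=N/(12\kappa)\le1/12$. Hence (2) gives $aI\preceq A\preceq I$ with $a=N/(13\kappa)$. The parameters (6) satisfy
$$\frac1\delta=\max\Big\{\frac{8\nu}a,\frac2{\sqrt a}\Big\}\le C\Big(\frac{\nu\kappa}N+\sqrt{\frac\kappa N}\Big). \tag{A6}$$

**Proof of Theorem 1.** All clients return the same update. Take $W=\tau HA^{-1}$, so that $x^TWAx=2\tau f(x)$. By (3),
$$\operatorname{tr}(W\Sigma(x))\le21\eta d\,x^THx=\frac{21}Nx^TWAx.$$
If $N\le1$, then (2) gives $\|W\|\le1+\tau\kappa\le2$, and (5) gives $\operatorname{tr}(W\Sigma(x))\le\frac16x^TWAx$. Thus $\nu=42/(1+N)$ is admissible for every $N$. The right side of (A6) is then at most $CR$, and Lemma 2 finishes the proof. □

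**Proof of Theorem 3.** Let $A$ and $B=I-A$ be the averages of the clients' matrices $A_i$ and $B_i$. Fix $x$, and let $j$ maximize $x^TH_jx$. The covariance of an average is at most the average of the covariances, so (4) gives
$$\Sigma(x)\preceq3\eta(x^TH_jx)B+\tfrac{24}K(x^TAx)I.$$
Take $\theta=N^{-1/2}$ and $W=(B+\theta I)^{-1}$, which commutes with $A$. Then
$$\operatorname{tr}(W\Sigma(x))\le\frac3N\,\tau x^TH_jx+\frac{24}{\sqrt N}\,x^TAx. \tag{A7}$$

Put $Y=\tau H_j/\chi$. By (2) and Assumption 2, $B_i\preceq(I+\tau H_i)^{-1}\preceq(I+Y)^{-1}$ for every $i$. The same bound therefore holds for $B$. Since inversion reverses the matrix order,
$$WA=(1+\theta)(B+\theta I)^{-1}-I\succeq Y\big((1+\theta)I+\theta Y\big)^{-1}\succeq\frac{\tau H_j}{2\chi+\sqrt N}.$$
Also $WA\succeq A/2$. Substituting both bounds into (A7) shows that $\nu=6\chi/N+51/\sqrt N$ is admissible. Lemma 2 and (A6) give the result. □

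## Appendix F

**Proof of Theorem 2.** All clients return the same update, so we consider a single client.

*Step 1: choice of a family of blocks.* If $\tau\kappa\le1/2$ or $n\eta\kappa\ge4C_0$, take $h=\kappa$. Otherwise take $h=h_*$, in which case $\tau h_*\le d/(10n)\le1/2$. Lemma 4 applies in either case. Define
$$\gamma=\frac h{1+\tau h},\qquad T=\max\Big\{\frac{\Gamma\gamma}4,\ \frac{\sqrt\gamma}2,\ \frac{(1-\beta)\gamma}8\Big\},\qquad\rho=1-\frac1T.$$
Note that $\Gamma\gamma\ge h/(60C_0N)$.

- If $h=\kappa$, then $T\ge c\kappa/N$, and $R\le2\kappa/N$.
- If $h=h_*$, then $\gamma\ge2h_*/3$, so $T\ge c\big(R+(1-\beta)\frac\kappa{1+N}\big)$.

Since $\frac\kappa N=\frac\kappa{N(1+N)}+\frac\kappa{1+N}$, in both cases $T\ge c(R+(1-\beta)\kappa/N)$. The hypothesis on $\kappa$ ensures $T\ge2$, and then $\ln\rho\ge-2/T$. Both claims of the theorem therefore follow from
$$\limsup_{t\to\infty}\tfrac1t\ln\|x_t\|\ge\ln\rho\quad\text{almost surely.} \tag{A8}$$

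*Step 2: nondegeneracy.* Suppose $x_t\ne0$. Almost surely every $y_k$ is nonzero, because a step can reach the origin only if its direction is parallel to $y_k$. In the last step, $s\ne0$ almost surely by (A4). If $U$ has rank at least two, then $Uz$ lies on any given line through the origin with probability zero. Hence $U\xi_t$ has no atoms given $\mathcal F_t$. In particular, $\Delta_t$ has none.

Because $\epsilon>0$, each coordinate of $x_{t+1}$ is a finite-to-one function of the same coordinate of $\Delta_t$. By induction, almost surely $x_t\ne0$ for all $t$.

*Step 3: reduction to a fixed preconditioner.* If $x_t\not\to0$, then (A8) holds. Suppose $x_t\to0$. The updates $\Delta_t$ are then bounded, so $P_t$ is bounded below. It follows that $\mathbf m_t\to0$, then $\Delta_t\to0$, and then $v_t\to0$. The running maximum $\hat v_t$ is therefore eventually constant.

For each deterministic $t_0$, consider the process that uses the same directions but keeps $P=P_{t_0}$ after round $t_0$. Every run that converges to the origin coincides with one of these countably many processes. It thus suffices to prove (A8) for each of them, conditionally on $\mathcal F_{t_0+1}$. For $t>t_0$,
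$$x_{t+1}=x_t+\beta(x_t-x_{t-1})+(1-\beta)P(-Ax_t+\xi_t),$$
where $P$ is a fixed positive diagonal matrix.

*Step 4: the modes of a block.* On a block $H(h)$, the matrix $A$ has eigenvalues $a_1,a_h$ and equal diagonal entries. Let $p_1,p_2$ be the corresponding entries of $P$. The eigenvalues $0<\lambda_-\le\lambda_+$ of $PA$ on this block satisfy
$$\frac{(\lambda_++\lambda_-)^2}{\lambda_+\lambda_-}=\frac{(p_1+p_2)^2}{4p_1p_2}\cdot\frac{(a_1+a_h)^2}{a_1a_h}\ge\frac{(a_1+a_h)^2}{a_1a_h}.$$
Together with (2), this gives
$$\lambda_+/\lambda_-\ge a_h/a_1\ge\gamma. \tag{A9}$$

Let $\ell$ be a unit vector on the block with $PA\ell=\lambda\ell$, and put $o_t=\ell^TAx_t$. Since $\ell^TAP=\lambda\ell^T$,
$$o_{t+1}=b\,o_t-\beta o_{t-1}+(1-\beta)\lambda\,\ell^T\xi_t,\qquad b=1+\beta-(1-\beta)\lambda. \tag{A10}$$
Let $\omega,\omega'$ be the roots of $\omega^2-b\omega+\beta$. They satisfy
$$(1-\omega)(1-\omega')=(1-\beta)\lambda,\qquad\frac1\lambda=\frac12\Big(\frac{1+\omega}{1-\omega}+\frac{1+\omega'}{1-\omega'}\Big).$$

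Call the block *fast* if the roots for both $\lambda_-$ and $\lambda_+$ have modulus less than $\rho$. Call it *slow* otherwise. In a fast block, these identities give
$$T^{-2}<(1-\beta)\lambda_\pm<4,\qquad\lambda_-\ge\frac1{2T}.$$
By (A9), $\gamma<4T^2$ and $(1-\beta)\gamma<8T$. So if a fast block exists, the maximum defining $T$ must equal $\Gamma\gamma/4$. Every fast block then satisfies
$$2/\lambda_+\le4T/\gamma=\Gamma. \tag{A11}$$

*Step 5: a supermartingale.* We construct a nonnegative quadratic form $Z_t$ in $(x_t,x_{t-1})$ such that
$$\mathbb E[\phi(Z_{t+1})\mid\mathcal F_t]\le\phi(\rho^2Z_t). \tag{A12}$$

Suppose first that at least $n/2$ blocks of the family are slow. In each slow block, choose a mode with $|\omega|\ge\rho$. Let the corresponding vectors $\ell^T$ be the rows of $U$. Put
$$Z_t=\sum_{\text{slow}}\frac{|o_t-\omega'o_{t-1}|^2}{(1-\beta)^2\lambda^2}.$$
By (A10),
$$o_{t+1}-\omega'o_t=\omega(o_t-\omega'o_{t-1})+(1-\beta)\lambda\,\ell^T\xi_t.$$
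Identifying $\mathbb C$ with $\mathbb R^2$, we get $Z_{t+1}=\|w+U\xi_t\|^2$ for an $\mathcal F_t$-measurable $w$ with $\|w\|^2\ge\rho^2Z_t$. Lemma 4 gives (A12).

Otherwise at least $n/2$ blocks are fast. In each fast block, choose the mode $\lambda=\lambda_+$, and form $U$ in the same way. Both roots lie in the unit disk, so $|b|\le1+\beta$. The form
$$G(u,v)=\Big(u-\frac{b\beta}{1+\beta}v\Big)^2+\beta^2\Big(1-\frac{b^2}{(1+\beta)^2}\Big)v^2$$
is therefore a sum of two squares. Expansion gives
$$G(u,v)-G(bu-\beta v,u)=\frac{1-\beta}{1+\beta}\big((1+\beta)^2-b^2\big)u^2\le2(1-\beta)^2\lambda u^2.$$
Put
$$Z_t=\sum_{\text{fast}}\frac{G(o_t,o_{t-1})}{(1-\beta)^2\lambda^2}.$$
Again $Z_{t+1}=\|w+U\xi_t\|^2$ for an $\mathcal F_t$-measurable $w$. The vectors $\ell$ are orthonormal, so (A11) gives
$$\|w\|^2\ge Z_t-\sum_{\text{fast}}\frac2\lambda\,o_t^2\ge Z_t-\Gamma\|\Pi Ax_t\|^2.$$
Lemma 4 now yields $\mathbb E[\phi(Z_{t+1})\mid\mathcal F_t]\le\phi(Z_t)$, which implies (A12).

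*Step 6: conclusion.* By Step 2, $Z_{t_0+2}>0$ almost surely. Conditionally on $\mathcal F_{t_0+2}$, (A12) makes $\phi(\rho^{-2t}Z_t)$ a nonnegative supermartingale with a finite initial value. It is therefore almost surely bounded, which means that
$$\inf_{t\ge t_0+2}\rho^{-2t}Z_t>0.$$
Since $Z_t$ is at most a fixed multiple of $\|x_t\|^2+\|x_{t-1}\|^2$, (A8) follows. □
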